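# Privacy Games That Reproduce the Privacy-Aware Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy-aware agent has the differential privacy parameter of her strategy written into her utility function. Chen, Sheffet and Vadhan asked whether a classical agent, who only fears paying an adversary that guesses her type, can behave in the same way. Their main theorem gives a two-type game in which Randomized Response is the unique equilibrium strategy. It requires the prior to satisfy an exact equation, and its privacy parameter does not respond to the reward for truthfulness. They left full imitation of the privacy-aware agent open.

We give games that imitate her, for any number of types. In the original model, for any prior, privacy-loss function and ray of valuations, one payment reproduces her behavior along the whole ray. For the standard loss, which is linear in $\epsilon$, no payment in that model does so along two rays. Nor can any such payment make Randomized Response the unique equilibrium strategy on an open set of priors. Both obstacles disappear if the adversary secretly selects a payment matrix before she sees the signal. We give one explicit game of this kind, independent of the prior and the valuations. For every prior and all sufficiently large comparable valuations, its unique equilibrium strategy is Randomized Response with exactly the privacy-aware agent's $\epsilon$.

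## 1 Introduction

There are two common ways to model an agent who cares about privacy. One describes who observes her and what that observer can later cost her. The other charges her a function of the level $\epsilon$ of differential privacy [DMNS06] that her behavior provides, such as the linear loss $v\epsilon$ of Ghosh and Roth [GR11]. An agent of the second kind is called *privacy-aware*. She is easy to analyze, but it is not clear that any concrete threat would make a classical agent act as she does.

Chen, Sheffet and Vadhan [CSV14] compared the two models in the *coupon game*, where an agent gets a reward for revealing a secret bit. When rewards are large, a privacy-aware agent plays Randomized Response, with an $\epsilon$ that grows with the reward. The main theorem of [CSV14], Theorem 5.1, considers a classical agent facing an adversary who may accuse her or opt out. It shows that Randomized Response can be this agent's unique equilibrium strategy as well.

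That theorem has three limitations. There are only two types. The prior must satisfy an equation involving the payments. Finally, $\epsilon$ is fixed by the payments and the prior, so it does not move with the reward. The scoring-rule game of the same paper has a moving $\epsilon$, but yields Randomized Response only for the uniform prior. Section 6 of [CSV14] therefore leaves the following question open.

> *Is there a game with explicit payments in which a classical agent makes the same choices as a privacy-aware one?*

**Our model.** Agent $B$ has a type $t\in[k]$, where $k\ge2$, drawn from a prior $D$ of full support. She sends a signal $s\in[k]$, and receives a coupon worth $\rho_t>0$ if $s=t$. Agent $A$ sees $s$, takes an action $a$, and collects $P(a,t)$ from $B$. Both agents know $D$ and $\rho$. We call $P$ an *ordinary* payment. For $k=2$ this is the model of [CSV14].

A *sealed* payment is a list of ordinary payments. Before seeing the signal, $A$ picks one from the list, and $B$ does not observe this choice. In both models money only moves between $A$ and $B$, and no utility function refers to $\epsilon$ or to a player's mixed strategy.

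We call $w_t=D_t\rho_t$ the *weight* of type $t$, and write $Y=\sum_tw_t$.

**Our results and paper organization.** Section 2 analyzes the privacy-aware agent with $k$ types. We then prove the following.

1. Section 3 stays within ordinary payments. We first extend the opt-out theorem of [CSV14] to $k$ types. We then let $A$ choose her stakes. For any $D$, $\rho$ and privacy loss, we construct one payment that serves all valuations $\lambda\rho$ with $\lambda>0$. Every optimal strategy of the privacy-aware agent is an equilibrium strategy. There are no others whenever her optimal $\epsilon$ is unique, which holds for all but countably many $\lambda$ (Theorem 3.2).

2. Section 4 shows the limits of ordinary payments. For the loss $v\epsilon$, none of them imitates the privacy-aware agent on two rays, or on a set of valuations of positive measure (Theorem 4.1). Moreover, Randomized Response can be the unique equilibrium strategy only at isolated priors (Theorem 4.2).

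3. Section 5 removes all three limitations with a sealed payment. Theorem 5.1 gives one explicit game, depending only on $k$ and $v$, with the following property. For every $D$ and $\rho$ with $\min_tw_t>16\sqrt{vY}$, the unique equilibrium strategy of $B$ is Randomized Response, truthful with probability
$$\tfrac12\Big(1+\sqrt{1-4v/Y}\Big).$$
This is also the unique optimal strategy of the privacy-aware agent. The game can be enlarged to cover any compact set of weights at which she strictly prefers Randomized Response. We also show that a sealed payment can cover all valuations if it may depend on the prior, and cannot otherwise.

Section 6 concludes.

### 1.1 Related Work

The closest work is [CSV14], and we follow the numbering of its arXiv version. We know of no later answer to its question. Privacy-aware agents were developed in [GR11, NOS12, Xia13, CCK+13]. Wang, Ying and Zhang [WYZ16] obtain Randomized Response in equilibrium, for agents whose cost is a given function of $\epsilon$. Privacy concerns that arise from an observer's inferences are studied in [GS17, CLPR16]. More recently, Bon et al. [BBRR26] derive privacy definitions, including differential privacy, from a game in which the sender commits to a mechanism and evaluates it in the worst case. Bell et al. [BJLR26] choose a release mechanism by weighing the Bayes risks of an analyst and an adversary. Our agent has no commitment power and maximizes expected money.

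Several of our tools come from elsewhere.

- The coupon game is strategically zero-sum in the sense of Moulin and Vial [MV78].
- Randomized Response is due to Warner [War65]; see [KOV16] for the $k$-ary version. The linear program of Lemma 2.2 is the privacy–distortion problem studied by Kalantari, Sankar and Sarwate [KSS18]. We solve it here because we need its dual solution.
- The payments of Section 3 use an envelope integral, as in Myerson [Mye81]. Constructing a cost that rationalizes given choices is in the spirit of Denti [Den22].
- Theorem 4.2 uses the local invariance of posteriors, known in rational inattention [CDL22]. The related tension between prior-independent and posterior-based information costs is studied in [DMR22].
- Section 5 uses the proper scoring rule generated by $-\sum_t\ln D_t$ through Savage's construction [Sav71]. Proposition 5.2 adapts the convex duality for information costs of [dODMO17].

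## 2 Preliminaries

We write $e_t$ for the unit vectors, $\mathbf 1$ for the all-ones vector, $|z|=\sum_tz_t$, $w(S)=\sum_{t\in S}w_t$ and $w_{\max}=\max_tw_t$.

### 2.1 Equilibrium Concept

A strategy of $B$ is a matrix $Q$, where $Q_{s,t}$ is the probability that type $t$ sends $s$. Let $Q_s=(Q_{s,t})_{t\in[k]}$. The expected value of her coupon is $\mathrm{val}_w(Q)=\sum_tw_tQ_{t,t}$.

For a possibly mixed strategy $\alpha$ of $A$, let $\pi^\alpha(s,t)$ be the expected payment of a type-$t$ agent who sends $s$. We allow all strategies for which these expectations are finite. The utility of $A$ is
$$\Pi(\alpha,Q)=\sum_{s,t}D_tQ_{s,t}\,\pi^\alpha(s,t).$$
A pair $(\alpha,Q)$ is a *Bayesian Nash Equilibrium* (BNE) if $A$ and every type of $B$ play best responses. We then call $Q$ a *BNE strategy*.

**Lemma 2.1.** *The BNEs are the saddle points of $H(\alpha,Q)=\mathrm{val}_w(Q)-\Pi(\alpha,Q)$. If $(\alpha,Q)$ and $(\alpha',Q')$ are BNEs, then so is $(\alpha,Q')$.*

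*Proof.* Since $D$ has full support, all types best respond exactly when $Q$ maximizes $H$. Since $\mathrm{val}_w(Q)$ does not depend on $\alpha$, agent $A$ best responds exactly when $\alpha$ minimizes $H$. For two saddle points,
$$H(\alpha,Q)\ge H(\alpha,Q')\ge H(\alpha',Q')\ge H(\alpha',Q)\ge H(\alpha,Q).$$
All these values are therefore equal, and $(\alpha,Q')$ is a saddle point. ∎

### 2.2 Differential Privacy

For $X\ge1$ let $K_X=\{r\in\mathbb R^k_{\ge0}:\max r\le X\min r\}$. The *level* $X(Q)$ is the least $X$ such that every $Q_s$ lies in $K_X$, or $\infty$ if there is none. Thus $Q$ is $\epsilon$-differentially private exactly when $X(Q)\le e^\epsilon$. The level is lower semicontinuous in $Q$.

For a map $\sigma:[k]\to[k]$, let $\sigma Q$ be the strategy that draws a signal from $Q$ and applies $\sigma$ to it. Then $X(\sigma Q)\le X(Q)$.

For $X>1$, *Randomized Response* is the strategy $\mathrm{RR}_X$ with diagonal entries $X/(X+k-1)$ and all other entries $1/(X+k-1)$. We will use that, for $X>1$,
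$$Q_{s,t}=Q_{s,s}/X\ \text{ for all }s\ne t\quad\Longrightarrow\quad Q=\mathrm{RR}_X.\tag{1}$$
Indeed, the identity $1=(1-\frac1X)Q_{t,t}+\frac1X\sum_sQ_{s,s}$ forces the diagonal to be constant.

#### 2.2.1 Privacy-Aware Agents

A *privacy loss* is a continuous, strictly increasing, unbounded function $c$ on $[1,\infty)$ with $c(1)=0$. We set $c(\infty)=\infty$. The privacy-aware agent maximizes $\mathrm{val}_w(Q)-c(X(Q))$. Let $W(w)$ be the maximum and $\mathrm{OPT}(w)$ the set of maximizers.

We first solve her problem at a fixed level. Define
$$U(X)=\max_{\emptyset\ne S\subseteq[k]}\frac{X\,w(S)}{X+|S|-1},\qquad \nu_t(X)=\frac{\max\{0,\,Xw_t-U(X)\}}{X-1}\quad(X>1).$$
The vector $\nu(1)$ divides $U(1)=w_{\max}$ equally among the heaviest types. The function $U$ is continuous and nondecreasing, and $U(X)/X$ is strictly decreasing. Put
$$g_s(r,X)=w_sr_s-\langle\nu(X),r\rangle.$$

**Lemma 2.2.** *Let $X\ge1$.*

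(a) *We have $0\le\nu_t(X)\le w_t$ and $\sum_t\nu_t(X)=U(X)$, and $\nu$ is continuous on $[1,\infty)$. For every strategy $Q$, $\sum_sg_s(Q_s,X)=\mathrm{val}_w(Q)-U(X)$.*

(b) *If $r\in K_X$, then $g_s(r,X)\le0$. If equality holds and $r\neq0$, then $Xw_s\ge U(X)$, and $r_t=r_s/X$ for every $t\ne s$ with $\nu_t(X)>0$.*

(c) *The maximum of $\mathrm{val}_w(Q)$ subject to $X(Q)\le X$ is $U(X)$.*

*Proof.* (a) The bound $\nu_t\le w_t$ follows from $U\ge w_t$. By the definition of $U$, every set $S$ satisfies $\sum_{t\in S}(Xw_t-U)\le(X-1)U$, with equality for a maximizing set. For $X>1$ this gives $\sum_t\nu_t=U$, and it shows that $\{t:\nu_t>0\}$ is a maximizing set. For $X$ slightly above $1$ this set consists of the heaviest types, which gives continuity at $1$. The last identity follows from $\sum_sQ_s=\mathbf 1$.

(b) Using $r_t\ge r_s/X$ for $t\ne s$,
$$g_s(r,X)\le r_s\Big(w_s-\nu_s-\frac{U-\nu_s}{X}\Big)=\frac{r_s}{X}\min\{0,\,Xw_s-U\}.$$
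A nonzero vector in $K_X$ is strictly positive, so the equality conditions follow.

(c) The upper bound follows from (a) and (b). To attain it, take a maximizing set $S$. Types in $S$ send each signal of $S$ with probability proportional to $X$ if it is their own, and to $1$ otherwise. The other types send a uniform element of $S$. ∎

Next we scale the coupons. For $\lambda\ge0$ let
$$\mathcal E(\lambda)=\arg\max_{X\ge1}\big(\lambda U(X)-c(X)\big),\qquad\chi(\lambda)=\min\mathcal E(\lambda).$$
These sets are nonempty and compact, and $\mathcal E$ has a closed graph. We call their elements *optimal levels*, and call $\lambda$ *regular* if $\mathcal E(\lambda)$ is a singleton. By Lemma 2.2, for $\lambda>0$,
$$Q\in\mathrm{OPT}(\lambda w)\iff X(Q)\le X\text{ and }\mathrm{val}_w(Q)=U(X)\text{ for some }X\in\mathcal E(\lambda).\tag{2}$$

**Lemma 2.3.**

(a) *If $X$ is an optimal level and $X'<X$, then $U(X')<U(X)$.*

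(b) *If $\lambda<\lambda'$, $X\in\mathcal E(\lambda)$ and $X'\in\mathcal E(\lambda')$, then $X\le X'$. All but countably many $\lambda$ are regular, and $\chi$ is continuous at every regular $\lambda$.*

(c) *Suppose type $1$ is the unique heaviest type. Then there is a smallest optimal level $X_*$ among those exceeding $1$. Also, for some $\lambda_1>0$, the set $\mathcal E(\lambda_1)$ contains both $1$ and a larger level.*

*Proof.* (a) If $X\in\mathcal E(\lambda)$, then $\lambda(U(X)-U(X'))\ge c(X)-c(X')>0$.

(b) Adding the two optimality inequalities gives $U(X)\le U(X')$, so $X\le X'$ by (a). The open intervals $(\min\mathcal E(\lambda),\max\mathcal E(\lambda))$ are therefore disjoint, and only countably many are nonempty. The one-sided limits of $\chi$ at $\lambda$ lie in $\mathcal E(\lambda)$, which gives continuity.

(c) We have $U=w_1$ on $[1,\,w_1/\max_{t\ne1}w_t]$. By (a), the optimal levels exceeding $1$ are bounded away from $1$. Since $U(X)\to Y>w_1$, we have $\chi(\lambda)>1$ for large $\lambda$. By (b), a strictly decreasing sequence of optimal levels comes from a nonincreasing sequence of scales, so its limit is an optimal level. Hence $X_*$ exists.

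Let $\lambda_1=\sup\{\lambda:\chi(\lambda)=1\}$. The set $\mathcal E(\lambda_1)$ contains $1$ and $\lim_{\lambda\downarrow\lambda_1}\chi(\lambda)>1$. Since $\mathcal E(0)=\{1\}$, we have $\lambda_1>0$. ∎

The *linear loss* is $c(X)=v\ln X$. By a choice of monetary unit we take $v=1$ from now on. For $y>4$ define
$$p(y)=\tfrac12\Big(1+\sqrt{1-4/y}\Big),\qquad \epsilon(y)=\ln\frac{(k-1)p(y)}{1-p(y)},\qquad\Phi(y)=y\,p(y)-\epsilon(y).$$
Writing $p=p(y)$, we have
$$y\,p(1-p)=1,\qquad \frac p{1-p}\le y,\qquad\Phi'(y)=p.\tag{3}$$
Let $\mathcal R$ be the set of $w\in\mathbb R^k_{>0}$ for which, under the linear loss, $\mathrm{OPT}(w)$ consists of a single Randomized Response strategy. Let
$$\Omega_0=\Big\{w\in\mathbb R^k_{>0}:\min_tw_t>16\sqrt{|w|}\Big\}.$$
For every positive $w$, all sufficiently large multiples of $w$ lie in $\Omega_0$.

**Lemma 2.4.** *The set $\mathcal R$ is open and contains $\Omega_0$. If $w\in\mathcal R$, then $Y>4$ and the only optimal level at $w$ is $e^{\epsilon(Y)}$.*

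*Proof.* For a nonempty proper subset $S$ of $[k]$ let
$$W_S(w)=\max_{X\ge1}\Big(\frac{X\,w(S)}{X+|S|-1}-\ln X\Big).$$
This is continuous in $w$ and at most $Y-\min_tw_t$. We claim that $w\in\mathcal R$ if and only if $Y>4$ and $\Phi(Y)>W_S(w)$ for all such $S$. Openness follows from the claim.

Randomized Response with truth probability $q\in(1/k,1)$ has utility $Yq-\ln\frac{(k-1)q}{1-q}$. The derivative is $Y-\frac1{q(1-q)}$. So a local maximum exists only if $Y>4$, and then only at $q=p(Y)$.

If $w\in\mathcal R$, it follows that $W(w)=\Phi(Y)$. Also $W_S(w)<W(w)$, because some strategy that uses only signals in $S$ has utility at least $W_S(w)$.

Conversely, suppose the inequalities hold, and let $X$ be an optimal level at $w$. Then $[k]$ is the only maximizing set in $U(X)$. Hence $X>1$, $X=e^{\epsilon(Y)}$, and all $\nu_t(X)$ are positive. Lemma 2.2 and (1) give $\mathrm{OPT}(w)=\{\mathrm{RR}_X\}$.

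Finally, let $w\in\Omega_0$. Then $Y>256k^2$, and by (3),
$$Y-\Phi(Y)=\frac1{p(Y)}+\epsilon(Y)\le2+\ln(kY)<16\sqrt Y<\min_tw_t .$$
So $w\in\mathcal R$. ∎

## 3 The Coupon Game with Variable Stakes

In this section the prior $D$ is fixed. We describe an action of $A$ by a vector $x\in\mathbb R^k$, with payment $P(x,t)=x_t/D_t$. Playing $x$ after signal $s$ then contributes $\langle x,Q_s\rangle$ to her utility. The action $x=0$ is opting out.

### 3.1 The Game and Its Analysis

**Fixed stakes.** We begin with the direct extension of [CSV14, Theorem 5.1].

**Proposition 3.1.** *Fix $X>1$ and $m\in\mathbb R^k_{>0}$, and let $A$'s actions be $0$ and $m_i(e_i-Xe_j)$ for $i\ne j$. Put $u=XY/(X+k-1)$. If $u<Xw_t$ and $u-w_t<(X-1)m_t$ for all $t$, then $\mathrm{RR}_X$ is the unique BNE strategy.*

*Proof.* Both $u$ and $U(X)$ solve the equation $\sum_t\max\{0,Xw_t-u'\}=(X-1)u'$, which has only one solution $u'$. So $U(X)=u$, and $\nu=\nu(X)$ is strictly positive.

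After signal $s$, let $A$ play $m_s(e_s-Xe_j)$ with probability $\nu_j/(Xm_s)$ for each $j\ne s$. Since $\sum_{j\ne s}\nu_j=X(w_s-\nu_s)$, these probabilities sum to
$$\frac{w_s-\nu_s}{m_s}=\frac{u-w_s}{(X-1)m_s}<1.$$
With the remaining probability she opts out. Her expected action is $w_se_s-\nu$, so every type is indifferent among all signals. Against $\mathrm{RR}_X$ no action earns more than $0$, and the actions she uses earn $0$. So we have a BNE.

By Lemma 2.1, this strategy of $A$ is a best response to every BNE strategy $Q$. She opts out with positive probability after each signal, so every action she uses earns $0$. Thus $Q_{s,s}=XQ_{s,j}$ for all $j\ne s$, and (1) applies. ∎

For two types labeled $0,1$, the substitution $m_i=D_iM_{i,i}$ and $Xm_i=D_{1-i}M_{i,1-i}$ gives the theorem of [CSV14].

**The full game.** To make $\epsilon$ respond to the coupon, we let $A$ choose how much to stake. Fix $\rho$, and hence $w$, and fix a privacy loss $c$. For $s\in[k]$ and $\lambda\ge0$, the *accusation of type $s$ at stake $\lambda$* is
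$$x^{s,\lambda}=\lambda w_se_s-\int_0^\lambda\nu(\chi(\ell))\,d\ell .$$
With this action $A$ wins $\lambda\rho_s$ if she is right, and in any case pays $B$ a compensation that depends on $B$'s type. Note that
$$\langle x^{s,\lambda},r\rangle=\int_0^\lambda g_s(r,\chi(\ell))\,d\ell.\tag{4}$$

For example, take the linear loss, $k=2$, the uniform prior and $\rho=(1,1)$. At stake $\lambda>4$, with $\epsilon=\epsilon(\lambda)$, a correct accusation nets $1+\epsilon+e^{-\epsilon}$ and a false one costs $1-\epsilon+e^{\epsilon}$.

These accusations suffice for existence. To exclude other equilibria we give $A$ more actions. A *witness* is a tuple $(\lambda,X,s,r)$ with
$$\lambda>0,\qquad X\in\mathcal E(\lambda),\qquad r\in K_X,\qquad r_s=1,\qquad g_s(r,X)=0.$$
The action set of $A$ is
$$\mathcal A=\big\{x\in\mathbb R^k:\ \langle x,r\rangle\le\langle x^{s,\lambda},r\rangle\text{ for every witness }(\lambda,X,s,r)\big\}.$$

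**Theorem 3.2.** *Fix any $k\ge2$, prior $D$, valuations $\rho$ and privacy loss $c$. For every $\lambda>0$, the coupon game with action set $\mathcal A$ and valuations $\lambda\rho$ has the following properties.*

1. *Every $Q\in\mathrm{OPT}(\lambda w)$ is a BNE strategy, and its expected payment in equilibrium is exactly $c(X(Q))$.*
2. *If $\lambda$ is regular, there are no other BNE strategies.*

*In particular, under the linear loss, whenever $\lambda w\in\mathcal R$ the unique BNE strategy is Randomized Response with privacy parameter $\epsilon(\lambda Y)$.*

### 3.2 Proof of Theorem 3.2: Finding a BNE

The main point is that, for a witness, $g_s(r,\cdot)$ changes sign at the witness's own level.

**Lemma 3.3.** *Let $(\lambda,X,s,r)$ be a witness.*

(a) *We have $\max r=1$, and $w_tr_t\le w_s$ for all $t$.*

(b) *If $X'\ge X$, then $g_s(r,X')\le0$. If $1\le X'\le X$, then*
$$g_s(r,X')\ \ge\ \big(w_s-\nu_s(X')\big)\Big(1-\frac{U(X')}{U(X)}\Big)\ \ge\ 0.$$

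*Proof.* By Lemma 2.2(b), $U(X)/X\le w_s$, and $r_t=1/X$ whenever $t\ne s$ and $\nu_t(X)>0$.

(a) If $X=1$, then $r=\mathbf 1$ and $w_s=w_{\max}$. If $X>1$, then $U(X)>w_{\max}\ge\nu_s(X)$ by Lemma 2.3(a). So some $t\ne s$ has $\nu_t(X)>0$ and $r_t=1/X$, which gives $\max r=1$.

Now let $t\ne s$. If $\nu_t(X)>0$, then $w_tr_t=w_t/X\le U(X)/X\le w_s$. Otherwise $w_tr_t\le w_t\le U(X)/X\le w_s$.

(b) The first claim holds because $K_X\subseteq K_{X'}$. The second is trivial for $X'=X$, so let $X'<X$, and write $\nu'=\nu(X')$ and $U'=U(X')$. If $\nu'_t>0$, then $w_t\ge U'/X'>U(X)/X$, so $\nu_t(X)>0$. Therefore
$$g_s(r,X')=w_s-\nu'_s-\frac{U'-\nu_s'}{X}.$$

If $X'w_s\ge U'$, then $U'-\nu'_s=X'(w_s-\nu_s')$. The right side equals $(w_s-\nu'_s)(1-X'/X)$, and $X'/X\le U'/U(X)$.

If $X'w_s<U'$, then $\nu_s'=0$. The right side equals $w_s-U'/X$, and $1/X\le w_s/U(X)$. ∎

For a witness $(\lambda',X,s',r)$ and an accusation $x^{s,\lambda}$, equation (4) gives
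$$\langle x^{s',\lambda'}-x^{s,\lambda},\,r\rangle=\int_\lambda^{\lambda'}g_{s'}(r,\chi(\ell))\,d\ell+\lambda\,(w_{s'}-w_sr_s).\tag{5}$$
We call this the *slack* of the witness. By Lemma 2.3(b), $\chi(\ell)\le X$ for $\ell<\lambda'$ and $\chi(\ell)\ge X$ for $\ell>\lambda'$. So Lemma 3.3 shows that both terms of (5) are nonnegative, in either order of $\lambda$ and $\lambda'$. Hence every $x^{s,\lambda}$ lies in $\mathcal A$.

Let $\alpha_\lambda$ be the strategy that answers signal $s$ with $x^{s,\lambda}$. Against it, type $t$ has utility $\frac1{D_t}\int_0^\lambda\nu_t(\chi(\ell))\,d\ell$ whatever she sends. So every $Q$ is a best response.

Let $Q\in\mathrm{OPT}(\lambda w)$. By (2) and Lemma 2.2, each nonzero $Q_s$ is a positive multiple of the vector $r$ of a witness $(\lambda,X,s,r)$. By the definition of $\mathcal A$, the strategy $\alpha_\lambda$ is a best response to $Q$. So $(\alpha_\lambda,Q)$ is a BNE.

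The convex function $\ell\mapsto W(\ell w)$ vanishes at $0$ and has subgradient $U(\chi(\ell))$. The expected payment is therefore
$$\lambda\,\mathrm{val}_w(Q)-\int_0^\lambda U(\chi(\ell))\,d\ell=\lambda\,\mathrm{val}_w(Q)-W(\lambda w)=c(X(Q)).$$
This proves part 1.

### 3.3 Proof of Theorem 3.2: Excluding Other BNE Strategies

Let $\lambda$ be regular, let $X_0=\chi(\lambda)$, and let $Q$ be a BNE strategy. By Lemma 2.1, $\alpha_\lambda$ is a best response to $Q$, so
$$\langle x,Q_s\rangle\le\langle x^{s,\lambda},Q_s\rangle\qquad\text{for all }x\in\mathcal A\text{ and }s\in[k].\tag{6}$$
Take $x=x^{s,\ell}$ and sum over $s$. This shows that $\ell\,\mathrm{val}_w(Q)-\int_0^\ell U(\chi(\ell'))\,d\ell'$ is maximized at $\ell=\lambda$. Since $\chi$ is continuous there, $\mathrm{val}_w(Q)=U(X_0)$. By (2), it remains to prove $X(Q)\le X_0$.

**Case 1: $X_0>1$, or there are at least two heaviest types.** Then $\nu_t(X_0)<w_t$ for all $t$; for $X_0>1$ this follows from $U(X_0)>w_{\max}$. Also, some maximizing set in $U(X_0)$ has at least two elements, so $U(X_1)>U(X_0)$ for every $X_1>X_0$.

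Fix such an $X_1$. By continuity there are $\tau,\kappa>0$ such that, for all $\ell\in[\lambda,\lambda+\tau]$ and all $t$,
$$\chi(\ell)<X_1\qquad\text{and}\qquad\big(w_t-\nu_t(\chi(\ell))\big)\Big(1-\frac{U(\chi(\ell))}{U(X_1)}\Big)\ge\kappa.$$

We claim that $x^{s,\lambda}+\kappa\tau(e_i-X_1e_j)\in\mathcal A$ for all $s,i,j$. Consider a witness $(\lambda',X,s',r)$. If $X\le X_1$, then $r_i-X_1r_j\le0$, so its constraint holds. If $X>X_1$, then $\lambda'\ge\lambda+\tau$ by Lemma 2.3(b). Its slack is then at least $\kappa\tau$ by Lemma 3.3(b), while $r_i-X_1r_j\le1$. This proves the claim.

Now (6) gives $Q_{s,i}\le X_1Q_{s,j}$. Letting $X_1\downarrow X_0$ gives $X(Q)\le X_0$.

**Case 2: $X_0=1$ and there is a unique heaviest type, say type $1$.** By Lemma 2.3(c) and continuity, $\chi=1$ on some interval $[\lambda,\lambda+\tau]$ with $\tau>0$. Fix $s\ne1$ and consider a witness $(\lambda',X,s',r)$.

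If $s'=1$, its slack is at least $\lambda(w_1-w_s)$. If $s'\ne1$, then $X>1$, so $X\ge X_*$ and $\lambda'\ge\lambda+\tau$. By Lemma 3.3(b), its slack is at least $\tau\,(\min_tw_t)\,(1-w_1/U(X_*))$.

Both bounds are positive and independent of the witness. Since $\langle\mathbf 1,r\rangle\le k$, we get $x^{s,\lambda}+\delta\mathbf 1\in\mathcal A$ for some $\delta>0$. By (6), $Q_s=0$. So $B$ always sends signal $1$, and $X(Q)=1$.

This proves part 2. The last assertion of the theorem follows from Lemma 2.4. ∎

## 4 The Coupon Game with Arbitrary Ordinary Payments

The payment of Theorem 3.2 is built for one prior and one ray of valuations. We now show that both restrictions are necessary. The results hold for every ordinary payment, with any action set.

**Theorem 4.1.** *Fix an ordinary payment and a prior $D$. For all but countably many $X>1$, there is at most one valuation vector $\rho$ for which $\mathrm{RR}_X$ is a BNE strategy.*

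*Proof.* For each $s$ define
$$\phi_s(X)=\sup_a\Big(X\,D_sP(a,s)+\sum_{t\ne s}D_tP(a,t)\Big).$$
This is a convex function of one variable, possibly taking the value $+\infty$. Its subdifferentials at distinct points have disjoint interiors. So the set $N$ of points at which some $\phi_s$ has more than one subgradient is countable. The functions $\phi_s$ and the set $N$ do not depend on $\rho$.

Let $X\notin N$, let $(\alpha,\mathrm{RR}_X)$ be a BNE for $\rho$, and put $x^s_t=D_t\pi^\alpha(s,t)$. The affine function $X'\mapsto X'x^s_s+\sum_{t\ne s}x^s_t$ lies below $\phi_s$. It touches $\phi_s$ at $X$, because $A$ best responds after signal $s$. Hence $X$ determines both $x_s^s$ and $\sum_{t\ne s}x^s_t$.

Every type sends every signal with positive probability, so every type is indifferent. Thus there is a vector $\mu$ with $x^s_t=w_t\mathbb 1[s=t]-\mu_t$ for all $s,t$. It follows that $X$ determines the $k$ sums $\sum_{t\ne s}\mu_t$. Since $k\ge2$, these sums determine $\mu$. So $X$ determines $w_s=x_s^s+\mu_s$ for every $s$. ∎

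The exceptional levels can occur, as Proposition 3.1 shows.

Consider now the linear loss. On $\mathcal R$, the privacy-aware agent's level is a strictly increasing function of $Y$. So for all but countably many $Y$, her strategy is a BNE strategy for at most one $w\in\mathcal R$ of total weight $Y$. All such $w$ therefore lie in a null set. Two distinct rays meet every sufficiently distant hyperplane $\{|w|=Y\}$ in two distinct points of $\mathcal R$. Hence no ordinary payment imitates her on two rays, even if only large coupons are considered.

**Theorem 4.2.** *Fix an ordinary payment and valuations $\rho$. The priors at which the unique BNE strategy is Randomized Response form a discrete set.*

*Proof.* Let $(\alpha,Q)$ be a BNE at $D$ with $Q=\mathrm{RR}_X$. As before, every type is indifferent among all signals under $\alpha$. This property does not involve the prior.

The matrix $Q$ is invertible. So for $D'$ near $D$, the system $\sum_s\theta_sQ_{s,t}=D'_t/D_t$ has a solution $\theta$ near $\mathbf 1$, which is therefore positive. Put $\kappa_t=D_t/D'_t$ and $Q'_{s,t}=\theta_sQ_{s,t}\kappa_t$. Then $Q'$ is a strategy, and $D'_tQ'_{s,t}=\theta_sD_tQ_{s,t}$. Each signal thus induces the same posterior as before, so $(\alpha,Q')$ is a BNE at $D'$.

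Suppose $Q'$ is Randomized Response. Its symmetry makes $\theta$ proportional to $\kappa$, and its constant diagonal makes $\theta_t\kappa_t$ constant. So $\kappa$ is constant and $D'=D$. Every other prior near $D$ therefore has a BNE strategy that is not Randomized Response. ∎

## 5 The Coupon Game with Sealed Payments

### 5.1 The Game and Its Analysis

We now construct one game for all priors, under the linear loss. It is convenient to let $A$ state the prior and the weights herself, and to arrange the payments so that she prefers to state them correctly.

**The full game.** The parameters are an open set $\Omega\subseteq\mathcal R$ and numbers $L\ge2$ and $\eta>0$.

0. Nature draws $B$'s type $t$ from $D$.
1. Unobserved by $B$, agent $A$ chooses three things:
   - a *forecast* $F$, which is a distribution on $[k]$ of full support;
   - a vector of *stakes* $z\in\Omega$;
   - a *side bet* $\beta\in[-\eta,\eta]^{k\times k}$, with $\beta(t,t)=0$ and $\sum_a\beta(a,t)=0$ for all $t$.
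2. Agent $B$ sends a signal $s$, and receives $\rho_t$ if $s=t$.
3. Agent $A$ sees $s$ and accuses $B$ of having a type $a\in[k]$. With $y=|z|$, agent $B$ pays
$$\frac{z_t}{F_t}\Big(\mathbb 1[a=t]-p(y)\Big)+\epsilon(y)-L\Big(\frac1{F_t}+\sum_{u}\ln F_u\Big)+\beta(a,t).$$

The first term rewards a correct accusation. The second depends only on $A$'s own stakes. The third is a proper scoring rule for her forecast. The side bet is needed only for uniqueness, and it vanishes when $k=2$. The payments do not involve $D$ or $\rho$.

**Theorem 5.1.** *Take $\Omega=\Omega_0$, $L=2$ and $\eta=\frac12$. For every prior $D$ and all valuations $\rho$ with $w\in\Omega$, the unique BNE strategy of $B$ is Randomized Response with privacy parameter $\epsilon(Y)$. This is the unique optimal strategy of the privacy-aware agent.*

*More generally, for every compact $\mathcal K\subset\mathcal R$ there are $\Omega\supseteq\Omega_0\cup\mathcal K$, $L$ and $\eta$ for which the same holds.*

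The first part already covers the regime of [CSV14, Theorem 2.3]. Indeed, if $\min_t\rho_t\ge\gamma\sum_t\rho_t$, then $w\in\Omega_0$ as soon as $Y>256/(\gamma\min_tD_t)^2$.

### 5.2 Proof of Theorem 5.1: Finding a BNE

For $\delta<L$ define
$$\psi_L(\delta)=\max_{\xi>0}\big(\xi\delta-L(\xi-1-\ln\xi)\big)=-L\ln(1-\delta/L).$$
This function is increasing and convex in $\delta$, and $\psi_L(0)=0$. It is nonincreasing in $L$, and tends to $\delta$ uniformly on bounded sets as $L\to\infty$. By convexity, for a positive vector $z$ with $y=|z|$ and any $\Delta<L$,
$$\sum_t\psi_L\Big(\frac{z_t}{y}\Delta\Big)\le\psi_L(\Delta).\tag{7}$$

**Choice of parameters.** We take $\Omega=\Omega_0\cup\Omega_1$, where $\Omega_1=\emptyset$ in the first part of the theorem. In the second part, $\Omega_1$ is an open set containing $\mathcal K$ whose closure is a compact subset of $\mathcal R$. Such a set exists by Lemma 2.4. We require $L\ge2$, $\eta\le\frac12$, and the following.

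- **(P1)** $2p(|z|)-1\ge1/L$ for all $z\in\Omega$.
- **(P2)** If $z\in\Omega_1$ and a strategy $Q$ has a diagonal entry at most $\frac12$, then $\mathrm{val}_z(Q)-\ln X(Q)\le\Phi(|z|)-2\eta$.
- **(P3)** If $z\in\Omega_1$ and $|\delta|\le|z|$, then $\delta<L$ and $\psi_L(\delta)\le\delta+\eta/k$.

On $\Omega_0$ we have $|z|>1024$, and so $p(|z|)>\frac9{10}$. Thus $L=2$ and $\eta=\frac12$ suffice when $\Omega_1$ is empty.

In general, the function $\mathrm{val}_z(Q)-\ln X(Q)-\Phi(|z|)$ is upper semicontinuous. Consider it on the compact set of pairs with $z\in\overline{\Omega_1}$ and $Q$ as in (P2). It is negative there, because the unique optimal strategy at $z$ has all diagonal entries above $\frac12$. So (P2) holds for small $\eta$. Then (P1) and (P3) hold for large $L$.

**The equilibrium.** Let $w\in\Omega$ and $p=p(Y)$, and let $Q^*$ be Randomized Response with truth probability $p$. Let $\alpha^*$ choose $F=D$, $z=w$ and $\beta=0$, and then accuse $a=s$. Under $\alpha^*$, type $t$ pays $\rho_t\mathbb 1[s=t]$ plus an amount that does not depend on $s$. So every strategy of $B$ is a best response. We must show that $\alpha^*$ is a best response to $Q^*$.

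It suffices to consider pure strategies of $A$. Such a strategy consists of $(F,z,\beta)$ and a rule $\sigma:[k]\to[k]$ from signals to accusations. Put
$$y=|z|,\qquad\hat p=p(y),\qquad\xi_t=D_t/F_t,\qquad d_t=(\sigma Q^*)_{t,t},\qquad\delta_t=z_t(d_t-\hat p).$$
Let $b\in[-\eta,\eta]$ be the expected side bet, and let $\Psi(D)=-L\sum_t(1+\ln D_t)$. The expected payment is
$$\Psi(D)+\epsilon(y)+\sum_t\big(\xi_t\delta_t-L(\xi_t-1-\ln\xi_t)\big)+b.$$
For $\alpha^*$ it equals $\Psi(D)+\epsilon(Y)$. By (3), $\delta_t\le y(1-\hat p)=1/\hat p<2\le L$. So the gain from deviating is at most
$$\Gamma=\epsilon(y)-\epsilon(Y)+\sum_t\psi_L(\delta_t)+b.$$
We show that $\Gamma\le0$ in each of three cases.

**Case 1: $\sigma$ is the identity.** Here $d_t=p$ for all $t$. Also $b=0$, since each type sends all false signals with equal probability. By (7),
$$\sum_t\psi_L(\delta_t)\le\psi_L\big(y(p-\hat p)\big).$$
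Let $h(q)=\big(\frac{1-q}q\big)^{1/L}$. Then
$$h'(q)=-\frac{h(q)}{Lq(1-q)},\qquad h''(q)=\frac{h(q)}{Lq^2(1-q)^2}\Big(\frac1L-(2q-1)\Big).$$
By (P1), $h$ is concave between $p$ and $\hat p$. Its tangent at $\hat p$, together with (3), gives
$$h(p)\le h(\hat p)\Big(1-\frac{y(p-\hat p)}L\Big).$$
Applying $-L\ln(\cdot)$ gives $\epsilon(Y)-\epsilon(y)\ge\psi_L(y(p-\hat p))$. Hence $\Gamma\le0$.

In the remaining cases some $j$ has $\sigma(j)\ne j$. Type $j$ is then correctly accused only if she lies, so $d_j\le1-p<\frac12$.

**Case 2: $\sigma$ is not the identity and $z\in\Omega_0$.** Since $\hat p>\frac9{10}$, we have $\delta_j<-\frac25z_j$, and so
$$\psi_L(\delta_j)\le\psi_2(\delta_j)<-2\ln(z_j/5).$$
For the other types we use $\delta_t\le z_t(1-\hat p)$ and (7):
$$\sum_{t\ne j}\psi_L(\delta_t)\le\psi_2(1/\hat p)\le\psi_2(10/9)=2\ln(9/4).$$
Since $p>\frac12$, (3) gives $\epsilon(y)-\epsilon(Y)\le\ln y$. As $z_j>16\sqrt y$, we conclude that
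$$\Gamma\le2\ln\frac{45\sqrt y}{4z_j}+\eta<2\ln\frac{45}{64}+\frac12<0.$$

**Case 3: $\sigma$ is not the identity and $z\in\Omega_1$.** The strategy $\sigma Q^*$ has a diagonal entry below $\frac12$, and $\ln X(\sigma Q^*)\le\epsilon(Y)$. By (P2),
$$\epsilon(y)-\epsilon(Y)+\sum_t\delta_t=\mathrm{val}_z(\sigma Q^*)-\epsilon(Y)-\Phi(y)\le-2\eta.$$
By (P3), replacing each $\delta_t$ with $\psi_L(\delta_t)$ adds at most $\eta$ in total. Since $b\le\eta$, we get $\Gamma\le0$.

So $(\alpha^*,Q^*)$ is a BNE.

### 5.3 Proof of Theorem 5.1: Uniqueness

Let $Q$ be any BNE strategy. By Lemma 2.1, $\alpha^*$ is a best response to $Q$. Suppose $A$ keeps $F=D$ and the identity rule, and varies $z$ and $\beta$. Her utility is
$$\Psi(D)+\sum_tz_tQ_{t,t}-\Phi(|z|)+\sum_{s,t}D_tQ_{s,t}\,\beta(s,t),$$
and it must be maximized at $z=w$ and $\beta=0$.

Since $\Omega$ is open, differentiating in $z_t$ gives $Q_{t,t}=\Phi'(Y)=p$. For distinct $s,s',t$, consider the side bet whose only nonzero entries are $\beta(s,t)=\eta$ and $\beta(s',t)=-\eta$. It shows that $Q_{s,t}\le Q_{s',t}$, and by symmetry the two are equal. Hence $Q=Q^*$. ∎

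The expected payment in equilibrium is $\epsilon(Y)+\Psi(D)$. It equals the privacy-aware agent's loss, up to a term that depends only on the prior.

### 5.4 Covering All Valuations

Theorem 5.1 concerns weights at which the privacy-aware agent plays Randomized Response. At other weights she may, for example, always ask for the same coupon. We now determine when one sealed payment can follow her everywhere. In this subsection $c$ is any privacy loss.

**Proposition 5.2.** *For every prior $D$ there is a sealed payment such that, for all $\rho$, the set of BNE strategies is the convex hull of $\mathrm{OPT}(w)$.*

The convex hull cannot be avoided, because the BNE strategies form a convex set by Lemma 2.1.

*Proof.* For $Z\in\mathbb R^{k\times k}$ let $\widetilde W(Z)=\max_Q\big(\langle Z,Q\rangle-c(X(Q))\big)$. Agent $A$ secretly chooses $Z$, and an accusation $a$ then earns $Z_{a,t}/D_t-\widetilde W(Z)$.

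With a rule $\sigma$ she earns $\langle Z^\sigma,Q\rangle-\widetilde W(Z)$, where $Z^\sigma_{s,t}=Z_{\sigma(s),t}$. We have $\langle Z^\sigma,Q\rangle=\langle Z,\sigma Q\rangle$ and $X(\sigma Q)\le X(Q)$, so $\widetilde W(Z^\sigma)\le\widetilde W(Z)$. Choosing $Z^\sigma$ with the identity rule is therefore at least as good.

The choice $Z^*=\mathrm{diag}(w)$ with the identity rule leaves every type indifferent. It is a best response to $Q$ exactly when $Q$ is a subgradient of $\widetilde W$ at $Z^*$. By Lemma 2.1, these subgradients are all the BNE strategies.

Near $Z^*$, the function $\widetilde W$ is the maximum of $\langle Z,Q\rangle-c(X)$ over a compact set of pairs $\{(Q,X):X(Q)\le X\le\bar X\}$. By Danskin's theorem, the subdifferential of such a maximum of affine functions is the convex hull of the slopes of those attaining it. At $Z^*$ these slopes form $\mathrm{OPT}(w)$. ∎

**Theorem 5.3.** *There is no sealed payment such that, for all $D$ and all $\rho$, some strategy in $\mathrm{OPT}(w)$ is a BNE strategy.*

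*Proof.* Suppose there is one. Let $G(D,\rho)$ be the saddle value of $H$, and write $D\rho=(D_t\rho_t)_t$. Then
$$G(D,\rho)=\min_\alpha\sum_tD_t\max_s\big(\rho_t\mathbb 1[s=t]-\pi^\alpha(s,t)\big)=\max_Q\Big(\mathrm{val}_{D\rho}(Q)-\sup_\alpha\Pi(\alpha,Q)\Big).$$
The first expression shows that $G$ is concave in $D$. The second shows that it is convex in $\rho$.

Fix $D$. If $Q$ is both a BNE strategy and a member of $\mathrm{OPT}(D\rho)$, then $(D_tQ_{t,t})_t$ is a subgradient in $\rho$ of both $G(D,\rho)$ and $W(D\rho)$. Two finite convex functions with a common subgradient at every point differ by a constant, since their derivatives agree almost everywhere on each segment. Hence
$$\Lambda(D)=W(D\rho)-G(D,\rho)$$
does not depend on $\rho$.

For each $\rho$, this writes $\Lambda$ as a sum of two convex functions of $D$. Choose a prior $D$ at which $\Lambda$ is differentiable in the direction $e_1-e_2$. Both summands are then differentiable there in that direction, for every $\rho$.

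By Lemma 2.3(c), we can choose $\rho$ so that $\mathrm{OPT}(D\rho)$ contains the strategy $Q$ that always sends $1$, and also a strategy $Q'$ with $1<X(Q')<\infty$. We have $Q'_{1,1}<1$, since otherwise its finite level would force $Q'=Q$. The derivative of $W(D\rho)$ in the direction $e_1-e_2$ must then equal both
$$\rho_1Q_{1,1}-\rho_2Q_{2,2}=\rho_1\qquad\text{and}\qquad\rho_1Q'_{1,1}-\rho_2Q'_{2,2}<\rho_1.$$
This is a contradiction. ∎

## 6 Conclusions and Future Directions

A classical agent facing explicit payments can make exactly the choices of a privacy-aware agent, including her trade-off between $\epsilon$ and the coupon. How widely this holds depends on when the adversary acts. Under the linear loss, an adversary who only reacts to the signal can induce this behavior along any one ray of valuations, but not along two, and not on an open set of priors. An adversary who also makes a hidden choice in advance can induce it for all priors and all sufficiently large comparable valuations.

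Our payments are designed for this purpose, and they give $A$ a continuum of actions. It would be interesting to know how many actions are needed to match the privacy-aware agent's $\epsilon$ up to a given error. A second question is whether Theorem 5.1 extends to rewards for approximately correct signals, where mechanisms other than Randomized Response are optimal. We have not addressed the multi-agent survey setting that is also proposed in [CSV14].
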